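\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newcommand{\cape}{\mathsf{CAPE}}
\newcommand{\rnd}{\mathsf{Round}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\pool}{\mathcal{E}_{\mathrm{pool}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Minimax Error of One-Round Distributed Differentially Private Learning with Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Research consortia would like to fit a model to data held at many small sites, with one message per site and differential privacy for every record. Correlated noise is known to give the accuracy of pooled data when the target is an average. This paper asks what it gives for risk minimization. Suppose that $S$ sites hold $n$ i.i.d.\ records each, that $N=nS$ and $n^{-1/2}\le\epsilon\le1$, and that the loss is strongly convex on $\R^D$ with a gradient that has $p$ bounded derivatives. If a third of the sites may collude, the minimax error over all one-round protocols with arbitrary correlated randomness is, up to logarithmic factors,
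\[
\frac1{\sqrt N}+\frac{\sqrt D}{\epsilon N}+n^{-p/2}(\epsilon N)^{-2p/D}.
\]
The first two terms are the pooled error, so the third determines how small the sites can be. With $t$ colluding sites and polylogarithmic dimension, the third term is multiplied by $(t/S)^p$, and this is again tight: correlated noise can replace interaction. The gain disappears in high dimension. If $D\ge S^2$ and $\delta$ is quasi-polynomially small, logarithmically many colluders are as harmful as a third of all sites.
\end{abstract}

\section{Introduction}\label{sec:intro}
Sensitive data are often spread over institutions that each hold too few records to learn much alone. Differential privacy (DP)~\cite{dmns} lets such sites collaborate while limiting what is revealed about any record. If the sites add their noise independently, however, the joint estimate is noisier than that of a trusted curator holding the pooled data.

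Imtiaz, Mohammadi and Sarwate~\cite{cape} proposed the $\cape$ protocol to close this gap. The sites prepare anti-correlated noise in advance and then send one message each, and fewer than a third of them may collude. Whenever the sensitivity of the target is inversely proportional to the sample size, the noise variance at the aggregator equals that of the pooled case. To minimize general losses in one round, they combined $\cape$ with the functional mechanism~\cite{fm}.

Noise variance is only part of the error. An average of local minimizers is biased, and so is the minimizer of a truncated polynomial expansion. The question behind~\cite{cape} therefore remains: \emph{when can one round with correlated noise match the accuracy of pooled data?} With no collusion it always can, since correlated randomness allows any finite function to be computed securely in one round~\cite{nimpc}. We show that with collusion it cannot, and we find the minimax error.

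\noindent\textbf{Related Works.}
Correlated noise is well understood for sums~\cite{cape,gopa,pathegama}, and it has been used inside iterative training~\cite{decor}. With independent noise and one record per site, one-round convex optimization can require exponentially many samples~\cite{stu,df}. For larger sites with independent noise, optimal interactive rates are known~\cite{lowy,auddy}, and the analysis of one-round averaging in~\cite{auddy} has an additional bias term. The lower bounds in these works do not cover correlated randomness.

Without privacy, Zhang, Duchi and Wainwright~\cite{zdw} analyzed one-shot averaging and a first-order bias correction. Salehkaleybar, Sharifnassab and Golestani~\cite{ssg} showed that, for $p=1$ and messages of $b$ bits, the optimal error is about $N^{-1/2}+n^{-1/2}(Sb)^{-1/D}$. We borrow two of their ideas: approximating the gradient at several resolutions near the minimizer, and hiding perturbations in a region that a single site cannot resolve.

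The closest lower bound is due to Beimel, Haitner, Nissim and Stemmer~\cite{bhns}. In their shuffle-model task, one group of parties holds an index and the others hold vectors. A coalition containing the entire first group can replay the protocol with every index, which contradicts fingerprinting bounds. They also give a one-round protocol for smaller coalitions. We use the same combination of replay and fingerprinting~\cite{bsu}, but i.i.d.\ data raise two obstacles. The honest majority holds most of the information about the index, and the colluders' own records already reveal the quantity being estimated. Our upper bounds use the generalized jackknife~\cite{sgo}, non-interactive secure computation~\cite{nimpc}, and correlated sampling~\cite{angel}, in the spirit of replicable algorithms~\cite{ilps}.

\noindent\textbf{Our Contribution.}
The results are collected in Theorem~\ref{thm:main}.
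\begin{itemize}
\item In the collusion model of~\cite{cape}, we find the minimax error of one-round protocols up to logarithmic factors, for every site size, dimension and integer order of smoothness. For $D\ge\log N$ it is attained by $\cape$ applied to a bias-corrected local minimizer.
\item For fewer colluders, we give a protocol that runs an adaptive descent in a single round. Its dependence on the number of colluders is optimal in polylogarithmic dimension.
\item We show that dimension amplifies collusion. In high dimension, $\lceil\log_2N\rceil$ colluding sites force the same error as a constant fraction of them.
\end{itemize}
Both lower bounds hold for arbitrary correlated randomness and unlimited communication. They assume accuracy only on i.i.d.\ data.

\section{Data and Privacy Model}\label{sec:model}
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a multilinear map, $\|\cdot\|_F$ for the Frobenius norm, and $[S]=\{1,\dots,S\}$. An integer $p\ge1$ and a constant $L\ge3$ are fixed throughout. The letter $C$ denotes constants that depend only on $p$ and $L$. We put $\Lambda=\log(N/\delta)$. The relation $a\lesssim b$ means $a\le C\Lambda^Cb$, and $a\approx b$ means $a\lesssim b\lesssim a$.

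\noindent\textbf{Distributed Data Setting.} Site $s\in[S]$ holds a dataset $\mathbb D_s$ of $n$ records. The $N=nS$ records are i.i.d.\ from an unknown distribution $P$. The aggregator wants the minimizer $w^*$ of $F(w)=\E_{x\sim P}f(x;w)$ over $\R^D$.

\begin{Def}[$p$-smooth loss]
A loss $f$ is $p$-smooth if each $f(x;\cdot)$ is $p+1$ times continuously differentiable and, for all $x$ and $w$,
\[
\|\nabla f(x;0)\|\le1,\qquad \nabla^2f(x;w)\succeq I,\qquad \|\nabla^jf(x;w)\|\le L\quad(2\le j\le p+1).
\]
\end{Def}
\noindent All population and empirical minimizers then lie in the unit ball, where the gradients have norm at most $1+L$.

\begin{Def}[One-round protocol]
Random variables $(\rho_0,\dots,\rho_S)$ with an arbitrary joint law are drawn independently of the data. Site $s$ sends one message, which is a function of $(\mathbb D_s,\rho_s)$. The aggregator computes $\hat w$ from $\rho_0$ and the messages.
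\end{Def}

\begin{Def}[Privacy against $t$ colluders]
The view of a coalition $T\subset[S]$ consists of $\rho_0$, all messages, and $(\mathbb D_s,\rho_s)_{s\in T}$. A protocol is private if, for every $|T|\le t$, every event $\mathbb S$, and all inputs $\mathbb D,\mathbb D'$ that differ in one record outside $T$,
\[
\Pr[\mathrm{view}(\mathbb D)\in\mathbb S]\le e^\epsilon\Pr[\mathrm{view}(\mathbb D')\in\mathbb S]+\delta.
\]
\end{Def}
\noindent This model includes independent noise and $\cape$. Through zero-sum masks, it also includes one round of secure aggregation, and hence one round of shuffling of finitely many messages from a finite alphabet.

We study the minimax error
\[
\Err=\sup_{p\text{-smooth }f}\ \inf_{\text{private protocols}}\ \sup_P\ \big(\E\|\hat w-w^*\|^2\big)^{1/2}.
\]
We always assume $1\le t\le S/2$, $\epsilon\le1$, $D\le(\epsilon N)^2$ and $0<\delta\le c_0/N$, where $c_0\le1/64$ is a small absolute constant. We use the Gaussian mechanism and basic adaptive composition~\cite{dr} without further comment.

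\section{Minimax Error of One-Round Protocols}\label{sec:main}
Define
\[
\pool=\frac1{\sqrt N}+\frac{\sqrt D}{\epsilon N},\qquad
B(u)=\left(\frac{\min\{1,u\}}{\sqrt n\,(\epsilon N)^{2/D}}\right)^{p}.
\]
A trusted curator attains $\pool$, up to a factor $C\sqrt\Lambda$, by adding Gaussian noise to the pooled empirical minimizer.

\begin{theorem}[Minimax error]\label{thm:main}
Let $k=\lceil\log_2N\rceil$.
\begin{enumerate}
\item[(a)] $\Err\gtrsim\pool+B(t/S)$.
\item[(b)] If $t\ge k$ and $\delta\le D^{-k}$, then $\Err\gtrsim B(\sqrt{tD}/S)$.
\item[(c)] $\Err\lesssim\pool+n^{-p/2}$.
\item[(d)] If $D\le\Lambda^2\epsilon^2n$, then $\Err\lesssim\pool+B(t\sqrt D/S)$.
\end{enumerate}
\end{theorem}
\noindent Parts (c) and (d) are proved in Section~\ref{sec:upper}, and parts (a) and (b) in Section~\ref{sec:lower}.

\begin{cor}[Tight rates]\label{cor:tight}
Suppose that $\epsilon^2n\ge1$.
\begin{enumerate}
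\item If $t\gtrsim S$, then $\Err\approx\pool+B(1)$ for every $D$.
\item If $D\le\Lambda^2$, then $\Err\approx\pool+B(t/S)$ for every $t$.
\item Assume the hypotheses of (b). If $tD\ge S^2$, then $\Err\approx\pool+B(1)$. If $t\lesssim1$ and $D\le\epsilon^2n$, then $\Err\approx\pool+B(\sqrt D/S)$.
\end{enumerate}
\end{cor}
\begin{proof}
If $D\le\Lambda^2$, then (d) applies. Otherwise $(\epsilon N)^{2/D}\le e^2$ and we use (c). In both cases $\Err\lesssim\pool+B(1)$. The remaining bounds are instances of (a), (b) and (d).
\end{proof}

\begin{Rem}[How small the sites can be]
Let $\epsilon=1$, $D\le N$, and $t=\lceil S/3\rceil-1$ as in~\cite{cape}. Then one round attains pooled accuracy, up to logarithmic factors, if and only if
\[
n\gtrsim N^{1/p-4/D}.
\]
For $p=1$ and $D\ge\log N$, the whole consortium does no better than the non-private minimizer of one site. This happens although the empirical minimizer has sensitivity of order $1/N$, so that $\cape$ matches the pooled noise variance.
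\end{Rem}

\begin{Rem}[How many sites can collude]
Let $\epsilon=1$ and $p=1$. If $\log N\le D\le\Lambda^2$, pooled accuracy is attainable if and only if $t\lesssim\sqrt S$. If instead $t=k$, $\log N\le D\le n$ and $\delta\le D^{-k}$, it is attainable if and only if $D\lesssim S$.
\end{Rem}

\section{Correlation Assisted Risk Minimization}\label{sec:upper}
\subsection{Averaging Approach: Bias-Corrected $\cape$}
Let $w_m$ denote the empirical minimizer on $m$ records. Its bias has an expansion whose remainder does not depend on the dimension.

\begin{lemma}\label{lem:bias}
For each $P$ there are vectors $\beta_1,\dots,\beta_{p-1}$ such that, for all $m\ge1$,
\[
\Big\|\E w_m-w^*-\sum_{l=1}^{p-1}\beta_lm^{-l}\Big\|\le Cm^{-p/2},\qquad \E\|w_m-w^*\|^2\le C/m.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
If $n\ge2^p$, put $n_j=\lfloor n/2^j\rfloor$ for $0\le j<p$, and let $\omega_j=\prod_{i\ne j}n_j/(n_j-n_i)$. These are the Lagrange weights for extrapolating from the nodes $1/n_j$ to $0$. Hence $\sum_j\omega_j=1$, $\sum_j\omega_jn_j^{-l}=0$ for $1\le l<p$, and $|\omega_j|\le2^p$. Site $s$ computes $\varphi_s=\sum_j\omega_jw_{n_j}$, where $w_{n_j}$ uses its first $n_j$ records. If $n<2^p$, it takes $\varphi_s=w_n$.

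By Lemma~\ref{lem:bias}, $\varphi_s$ has bias at most $Cn^{-p/2}$ and total variance at most $C/n$. By strong convexity, one record moves $w_m$ by at most $2(1+L)/m$. So $\varphi_s$ has sensitivity $\Delta\le C/n$.

The sites now run $\cape$. They draw independent $e_s\sim\mathcal N(0,\tau^2I)$ and $g_s\sim\mathcal N(0,\tau^2I/S)$, and the mean $\bar e$ of the $e_s$ is made public. Site $s$ sends $\varphi_s+e_s-\bar e+g_s$, and the aggregator averages the messages.

Let $H$ be the set of honest sites. What the coalition learns about $H$ is determined by $(\varphi_s+e_s+g_s)_{s\in H}$ and $\sum_{s\in H}e_s$. Changing $\varphi_s$ by $v$ has the same effect as shifting $e_{s'}$ by $(\mathbf 1\{s'=s\}-1/|H|)v$ and $g_{s'}$ by $v/|H|$ for each $s'\in H$. This shift has squared Mahalanobis length at most $(1+S/|H|)\|v\|^2/\tau^2\le3\Delta^2/\tau^2$. Hence $\tau=C\sqrt\Lambda/(\epsilon n)$ gives privacy. The noise in the average has standard deviation $\tau/S$ per coordinate, so the error is at most $C\big(N^{-1/2}+\sqrt{D\Lambda}/(\epsilon N)+n^{-p/2}\big)$.
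\end{proof}

\subsection{Proposed Scheme: Unanimous Descent}
To do better, we locate $w^*$ more precisely than any site can, and then apply a functional mechanism around that location. Both stages must fit in one round. We use the following result.

\begin{lemma}[Non-interactive secure computation~\cite{nimpc}]\label{lem:nimpc}
Fix finite sets $X_1,\dots,X_S,Y$. There are encoders, a decoder, and a way to generate correlated randomness from any $G:\prod_sX_s\to Y$, such that the resulting one-round protocol outputs $G(x_1,\dots,x_S)$. For every $T$, the law of the coalition's view depends on $G$ and on the inputs $x_{-T}$ of the other sites only through the residual function $x_T\mapsto G(x_T,x_{-T})$.
\end{lemma}

If the coalition could steer the location, the residual function would answer many queries about the honest data. We prevent this by requiring every set of at least $S-t$ sites to reach the same iterate. The honest sites form one such set, so a coalition can stop the descent but cannot redirect it. The next lemma makes agreement likely. We write $\bar y_A$ for the mean of $(y_s)_{s\in A}$.

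\begin{lemma}[Unanimous rounding]\label{lem:round}
For $\sigma>0$ there is a random map $\rnd$ with $\rnd(y)\sim\mathcal N(y,\sigma^2I)$ for each $y\in\R^D$ and with the following property. Suppose that $y_1,\dots,y_S$ lie within distance $r$ of their mean. Then, with probability at least $1-6tr\sqrt{2\log2S}/(S\sigma)$, the point $\rnd(\bar y_A)$ is the same for all $A$ with $|A|\ge S-t$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:round}.
\end{proof}

\begin{lemma}[Localized functional mechanism]\label{lem:fm}
Let $R\lesssim D^{-1/2}$. For $\|c\|\le1$ there are feature maps $\Phi_c$, of a common finite dimension, with $\|\Phi_c(x)\|\lesssim1$ and the following property. Let $Z\sim\mathcal N(0,\tau_2^2I)$ with $\tau_2\lesssim1/(\epsilon N)$, and suppose that the pooled minimizer satisfies $\|w_N-c\|\le R$. From $c$ and $\frac1N\sum_i\Phi_c(x_i)+Z$ one can compute $\hat w$ such that, with probability at least $1-N^{-3}$ over $Z$,
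\[
\|\hat w-w_N\|\lesssim\frac{\sqrt D}{\epsilon N}+\big(R(\epsilon N)^{-2/D}\big)^p.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fm}.
\end{proof}

\noindent\textbf{Description of the Protocol.} Put $J=\lceil L\log N\rceil$. Let $\mathcal G$ be a $(1/N)$-net of the unit ball that contains $0$ and has at most $(3N)^D$ points. If $n\ge J$, each site forms $J$ disjoint batches of $\lfloor n/J\rfloor$ records. Otherwise every batch is its whole dataset. Let $F_{s,j}$ be the empirical loss of batch $j$ at site $s$.

We run $\lceil\log_2N\rceil$ independent copies of Algorithm~\ref{alg} in parallel. The aggregator decodes the first copy that does not return $\bot$, using Lemma~\ref{lem:fm}, and projects the result onto the unit ball. It outputs $0$ if there is no such copy.

\begin{algorithm}[t]
\caption{Unanimous descent (one copy)\label{alg}}
\begin{algorithmic}[1]
\State Draw independent $\rnd_0,\dots,\rnd_{J-1}$ and $Z\sim\mathcal N(0,\tau_2^2I)$. These define the function $G$ in Steps 3--7. Distribute the randomness of Lemma~\ref{lem:nimpc} for $G$. \Comment{set-up}
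\State Site $s$ encodes and sends the following table, for $0\le j<J$ and $c\in\mathcal G$, with independent $\zeta_{s,j,c}\sim\mathcal N(0,\tau_1^2I)$:
\[
y_{s,j}(c)=c-\tfrac1L\nabla F_{s,j}(c)+\zeta_{s,j,c},\qquad \phi_s(c)=\tfrac1N\textstyle\sum_{x\in\mathbb D_s}\Phi_c(x).
\]
\For{$j=0,\dots,J-1$, starting from $c_0=0$} \Comment{inside $G$}
\State If $\rnd_j(\bar y_{A,j}(c_j))$ is not the same for all $|A|\ge S-t$, return $\bot$.
\State Otherwise project the common value onto the unit ball, and let $c_{j+1}$ be the nearest point of $\mathcal G$.
\EndFor
\State \Return $c_J$ and $\sum_s\phi_s(c_J)+Z$.
\end{algorithmic}
\end{algorithm}

Lemma~\ref{lem:nimpc} requires finite alphabets. We therefore round each $\Phi_c(x)$ to a lattice, and we clip and round the values $y_{s,j}(c)$ and the output. The first operation preserves the bound $\|\Phi_c(x)\|\lesssim1$, and the others are post-processing. With a large enough range and a fine enough lattice, their effect on the error is arbitrarily small.

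\begin{theorem}[Privacy of unanimous descent]\label{thm:priv}
The protocol is private for some $\tau_1\lesssim1/(\epsilon n)$ and $\tau_2\lesssim1/(\epsilon N)$.
\end{theorem}
\begin{proof}
Fix $|T|\le t$ and let $H=[S]\setminus T$. In each copy, define the honest path $c_0^H,\dots,c_J^H$ by running the descent with $\rnd_j(\bar y_{H,j}(c_j^H))$ alone and never aborting. The set $H$ is tested in Step~4. By induction on $j$, for every input of the coalition, $G$ either returns $\bot$ or follows the honest path. The residual function is therefore determined by the maps $\rnd_j$ together with
\[
\big(y_{s,j}(c_j^H)\big)_{s\in H,\ j<J}\qquad\text{and}\qquad\sum_{s\in H}\phi_s(c_J^H)+Z.
\]
The point $c_j^H$ is independent of the noise of step $j$. So these values form an adaptive composition of $J$ Gaussian mechanisms of sensitivity at most $CJ/n$ and one of sensitivity $\lesssim1/N$. There are $\lesssim1$ mechanisms over all copies. The claim follows from composition and Lemma~\ref{lem:nimpc}.
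\end{proof}

\subsection{Utility Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
If $D>\Lambda$ and $t\sqrt D>S$, the claim follows from (c). We may thus assume $t\sqrt D/S\lesssim1$. The hypothesis on $D$ gives $\tau_1\sqrt D\lesssim n^{-1/2}$.

In each copy, consider the path $(c_j)$ obtained with $A=[S]$ and no aborts. A copy that does not abort follows this path. Let $U(c)=c-\nabla F(c)/L$. With probability at least $1-N^{-3}$, for all $s$ and $j$,
\begin{equation}\label{eq:conc}
\|y_{s,j}(c_j)-U(c_j)\|\lesssim n^{-1/2},\qquad\|\bar y_{[S],j}(c_j)-U(c_j)\|\lesssim N^{-1/2}.
\end{equation}
Indeed, if $n\ge J$, then batch $j$ is independent of $c_j$, so \eqref{eq:conc} follows from Gaussian tails and the bounded differences inequality for the norm of a mean. If $n<J$, then $D\lesssim1$, and we add a union bound over $\mathcal G$.

Under \eqref{eq:conc}, the vectors $y_{s,j}(c_j)$ lie within some $r\lesssim n^{-1/2}$ of their mean. Take $\sigma=12Jtr\sqrt{2\log2S}/S$. By Lemma~\ref{lem:round}, conditionally on the past, a step with spread at most $r$ fails to be unanimous with probability at most $1/(2J)$. The probability that all copies abort is therefore at most $C/N$.

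The map $U$ fixes $w^*$ and contracts distances by the factor $1-1/L$. Outside an event of probability $C/N$, every step of every copy differs from $U$, before projection, by $\lesssim N^{-1/2}+\sigma\sqrt D$, and also $\|w_N-w^*\|\lesssim N^{-1/2}$. Summing the geometric series gives $\|c_J-w_N\|\le R$ for a deterministic
\[
R\lesssim\frac1{\sqrt N}+\frac{t\sqrt D}{S\sqrt n}\lesssim\frac1{\sqrt n}\lesssim\frac1{\sqrt D}.
\]
We use this $R$ to define $\Phi_c$. Lemma~\ref{lem:fm} then gives error $\lesssim\pool+B(t\sqrt D/S)$. The error never exceeds $2$, so the exceptional events add at most $C/\sqrt N$.
\end{proof}

\section{Scope of Correlated Noise}\label{sec:lower}
\subsection{Replay and Tracing}
In our hard instances, record $i$ consists of an \emph{address} $z_i$ and a \emph{payload} $b_i\in\{\pm1\}^K$. The mean address determines which part of the mean payload affects $w^*$. We draw $q$ uniformly from $[-1,1]^K$. Given $q$, all payload entries are independent, with $\E b_i=q$. The addresses are independent of $q$ and of the payloads.

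For an array $z$ of $N$ addresses, $\hat w(z)$ denotes the output of the protocol. It is a random variable through the payloads and $\rho$. The next two lemmas adapt the fingerprinting argument of~\cite{bsu}.

\begin{lemma}\label{lem:parts}
Let $\theta$ be uniform on $[-\alpha,\alpha]$, where $0<\alpha\le1$. Given $\theta$, let $x_1,\dots,x_N$ be i.i.d.\ signs with mean $\theta$. For every function $V$ of these signs,
\[
\E[V\theta]=\E\Big[V\lambda(\theta)\sum_i(x_i-\theta)\Big],\qquad\lambda(\theta)=\frac{\alpha^2-\theta^2}{2(1-\theta^2)}\in\Big[0,\frac{\alpha^2}2\Big].
\]
In particular, $\lambda=1/2$ when $\alpha=1$.
\end{lemma}
\begin{proof}
The polynomial $v(\theta)=\E[V\mid\theta]$ satisfies $(1-\theta^2)v'(\theta)=\E[V\sum_i(x_i-\theta)\mid\theta]$. Integration by parts gives $\E[\theta v(\theta)]=\frac12\E[(\alpha^2-\theta^2)v'(\theta)]$.
\end{proof}

\begin{lemma}\label{lem:replay}
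Consider a private protocol. Fix $T$ with $|T|\le t$, the addresses $z_{-T}$ outside $T$, and a record $i$ outside $T$. Let $V\in\R^K$ be a function of the whole family $(\hat w(z_T,z_{-T}))_{z_T}$, with Euclidean norm at most $\mu$. Then
\[
\E\ip V{b_i-q}\le\mu\big(2\epsilon+4\delta\sqrt K\big).
\]
\end{lemma}
\begin{proof}
The coalition can recompute its messages for every $z_T$ and run the aggregator on each choice. Hence $V$ is a function of its view, and is $(\epsilon,\delta)$-DP with respect to $b_i$.

Let $V'$ be obtained by replacing $b_i$ with a fresh payload drawn given $q$. Put $X=\ip V{b_i-q}$ and $X'=\ip{V'}{b_i-q}$. Both are bounded by $2\mu\sqrt K$ in absolute value. Moreover $\E X'=0$ and $\E X'^2\le\mu^2$, so $\E X'_+=\E X'_-\le\mu/2$. Integrating the DP inequalities for the tails gives
\[
\E X_+\le e^\epsilon\E X'_++2\delta\mu\sqrt K,\qquad\E X_-\ge e^{-\epsilon}\E X'_--2\delta\mu\sqrt K.
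\]
Subtract, and use $\sinh\epsilon\le2\epsilon$.
\end{proof}

Below, $\chi:\R\to[0,1]$ is a fixed smooth function that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.

\subsection{A Minority Can Forge the Population}
We show that a random coalition can make the same honest addresses look like part of an i.i.d.\ sample from any of many populations. The forged sample says little about which sites collude, so the protocol cannot avoid using honest payloads.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For $\delta\le c_0/N$, every $(\epsilon,\delta)$-DP estimator of the mean of a distribution on $\{\pm1\}^D$ has worst-case root-mean-square error $\Omega(\min\{\sqrt D,\sqrt{D/N}+D/(\epsilon N)\})$; see~\cite{ku}. The loss $\|w\|^2-\ip xw/\sqrt D$ then gives $\Err\gtrsim\pool$. It remains to prove $\Err\gtrsim B(t/S)$.

\emph{The instance.} For a small absolute constant $c_1$, put
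\[
d=\min\{D,k\},\quad K=\lceil(33\epsilon N)^2\rceil,\quad\gamma=\frac t{8S},\quad r=\frac{c_1\gamma}{\sqrt{nd\log(100S)}},\quad h=\frac r{2K^{1/d}}.
\]
Note that $h^p\gtrsim B(t/S)$. By a volume argument, the ball of radius $r$ in $\R^d$ contains points $v_1,\dots,v_K$ at mutual distance at least $2h$. Let $\psi(u)=u_1\chi(\|u\|^2)$. Addresses lie in $\{\pm1\}^d$. Writing $u$ for the first $d$ coordinates of $w$, we define
\[
f((z_i,b_i);w)=\|w\|^2-\frac{\ip{z_i}u}{2\sqrt d}-ah^{p+1}\sum_{j=1}^Kb_{ij}\,\psi\Big(\frac{u-v_j}h\Big).
\]
The bumps vanish outside disjoint open balls, and the derivatives of $\psi$ are bounded independently of $d$. So $f$ is $p$-smooth for a small constant $a$.

Let $P_j$ be the product law on addresses with mean $4\sqrt d\,v_j$, and let $P_0$ be the uniform law. We use the same symbols for their i.i.d.\ products. Under $P_j$ and $q$, the minimizer is $v_j$ shifted by $ah^pq_j/2$ in the first coordinate.

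Suppose that a private protocol has error at most $ah^p/200$. Let $Y_j(z)$ be $2(\hat w_1(z)-v_{j1})/(ah^p)$, clipped to $[-1,1]$. Then $\E_{z\sim P_j}\E|Y_j(z)-q_j|\le1/100$. Define the influences
\[
I_{ij}(z)=\E[Y_j(z)(b_{ij}-q_j)].
\]
By Lemma~\ref{lem:parts}, for every fixed $z$,
\begin{equation}\label{eq:infl}
\sum_iI_{ij}(z)=2\E[Y_j(z)q_j]\ge\tfrac23-2\E|Y_j(z)-q_j|.
\end{equation}

\emph{Typical addresses.} Call the address array $\zeta$ of one site $j$-typical if $\ell_j(\zeta)=P_j(\zeta)/P_0(\zeta)$ lies in $[1-\gamma,1+\gamma]$. We have $\log\ell_j=\sum\log(1+\beta\zeta')$, summed over the $nd$ entries $\zeta'$ of $\zeta$, where $\beta$ is the mean of the entry under $P_j$. Put $\kappa=\sum\beta^2\le16ndr^2$. Then $|\log\ell_j-\sum\beta\zeta'|\le\kappa$. Under both $P_0$ and $P_j$, the mean of $\sum\beta\zeta'$ lies in $[0,\kappa]$. By Hoeffding's inequality, for small $c_1$, a site is atypical under either law with probability at most
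\[
2e^{-\gamma^2/(32\kappa)}\le\eta:=\frac1{100S}.
\]
Let $\mathcal Z_j$ be the set of arrays $z$ in which all sites are $j$-typical. Then $P_j(\mathcal Z_j)\ge0.99$, and \eqref{eq:infl} gives
\begin{equation}\label{eq:low}
\sum_i\sum_{z\in\mathcal Z_j}P_j(z)|I_{ij}(z)|\ge\tfrac12.
\end{equation}

\emph{The coalition.} Fix $i$ and $j$. Given $z\in\mathcal Z_j$, put each site in $T$ independently with probability $1-(1-\gamma)/\ell_j(\zeta)\in[0,2\gamma]$, where $\zeta$ is its address array. Call $T$ admissible if $|T|\le t$ and record $i$ is outside $T$. Since $\E|T|\le t/4$ and $2\gamma\le1/8$, this has probability at least $1/2$.

Under $P_j$, a site is outside $T$ and holds a given typical $\zeta$ with probability $(1-\gamma)P_0(\zeta)$. It is typical and inside $T$ with probability at most $1-(1-\gamma)(1-\eta)\le\gamma+\eta$. On $\mathcal Z_j$, the law of $(T,z_{-T})$ is therefore dominated by
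\[
\pi(T,z_{-T})=(\gamma+\eta)^{|T|}(1-\gamma)^{S-|T|}P_0(z_{-T}).
\]
This measure \emph{does not depend on $j$}, and its total mass is $(1+\eta)^S\le2$. Consequently,
\begin{align*}
\sum_j\sum_{z\in\mathcal Z_j}P_j(z)|I_{ij}(z)|
&\le2\sum_{T\text{ admissible}}\ \sum_{z_{-T}}\pi(T,z_{-T})\sum_j\max_{z_T}|I_{ij}(z_T,z_{-T})|\\
&\le4\sqrt K\big(2\epsilon+4\delta\sqrt K\big).
\end{align*}
The last step is Lemma~\ref{lem:replay} with $\mu=\sqrt K$, where $V_j$ is $\pm Y_j$ evaluated at the $z_T$ that attains the $j$th maximum.

Summing over $i$ and using \eqref{eq:low}, we get $K/2\le8\epsilon N\sqrt K+16\delta NK$. Since $\delta\le1/(64N)$, this forces $\sqrt K\le32\epsilon N$, contrary to the choice of $K$.
\end{proof}

\subsection{Dimension Amplifies Collusion}
A small coalition moves the mean address only slightly, but it can do so in many orthogonal directions. We make the minimizer depend on the mean address through a random multilinear form, so that these gains multiply.

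\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $m=\lfloor D/(k+1)\rfloor$ and $t'=\lfloor t/k\rfloor\ge1$. We may assume $m\ge C_1k^3$ for a large constant $C_1$, since otherwise $D\lesssim1$ and (a) implies (b). Let
\[
\alpha=\frac1{3\sqrt n}\min\Big\{1,\frac{\sqrt{t'm}}S\Big\},\qquad h=\frac\alpha{4\sqrt{3k}}.
\]
It suffices to prove $\Err\gtrsim h^p$.

\emph{The instance.} An address consists of $k$ blocks $z_i^1,\dots,z_i^k\in\{\pm1\}^m$. Given $\theta^1,\dots,\theta^k$, its entries are independent and block $l$ has mean $\theta^l$. We draw the $\theta^l$ independently and uniformly from $[-\alpha,\alpha]^m$. Put $u^l=\theta^l/(\alpha\sqrt{m/3})$, so that $\E\|u^l\|^2=1$ and $\operatorname{Var}\|u^l\|^2\le1/m$.

A payload $b$ has $K=m^{k+1}$ entries, and we view it as a $(k+1)$-linear form on $\R^m$. Let $\tilde b=b$ if $\|b\|\le C_2k\sqrt m$, and $\tilde b=0$ otherwise. Averaged over $q$, the entries of $b$ are independent uniform signs. Apply Hoeffding's inequality on a product of $\frac1{2(k+1)}$-nets of the sphere, which has at most $(9k)^{m(k+1)}$ points and determines $\|b\|$ within a factor $2$. This gives $\Pr[\tilde b\ne b]\le10^{-4}$ for a large absolute constant $C_2$.

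Split $(k+1)m$ coordinates of $w$ into blocks $w^0,\dots,w^k$, and define
\begin{align*}
\Psi_b(y)&=m^{-1/2}\,\tilde b(y^1,\dots,y^k,y^0)\prod_{l=0}^k\chi\big(k(\|y^l\|^2-1)\big),\\
f((z_i,b_i);w)&=\|w\|^2-\sum_{l=1}^k\frac{\ip{z_i^l}{w^l}}{2\sqrt{km}}-ah^{p+1}\Psi_{b_i}(w/h).
\end{align*}
On the support of $\Psi_b$, any product of distinct factors $\|y^l\|$ is at most $(1+1/k)^{(k+1)/2}\le2$. By the product rule, the derivatives of $\Psi_b$ up to order $p+1$ are bounded by some $\Gamma=Ck^C$. We take $a=1/(100\Gamma)$. Then $f$ is $p$-smooth, and its Hessian is within $1/100$ of $2I$.

\emph{Accuracy implies correlation.} Let $g=m^{-1/2}q(u^1,\dots,u^k,\cdot)\in\R^m$. Define $\tilde g$ in the same way, with $\E[\tilde b\mid q]$ in place of $q$. Independence of the entries gives
\[
\E\|g\|^2=\tfrac13,\qquad\E\|g\|^4\le\tfrac13(1+1/m)^k\le1,\qquad\E\|\tilde g-g\|^2\le\Pr[\tilde b\ne b].
\]
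Let $\mathcal A$ be the event that $\|u^l\|^2\le1+1/(2k)$ for all $l$. By Chebyshev's inequality, $\Pr[\mathcal A^c]\le4k^3/m$.

Consider the point with $w^l=hu^l$ for $l\ge1$ and all other coordinates zero. On $\mathcal A$, the gradient of $F$ there is $-ah^p\tilde g$ in block $0$ and zero elsewhere. The bound on the Hessian then gives
\[
\big\|2(w^*)^0/(ah^p)-\tilde g\big\|\le\|\tilde g\|/100.
\]
Suppose that a private protocol has error at most $ah^p/200$. Let $Y(z)$ be the projection of $2\hat w^0(z)/(ah^p)$ onto the ball of radius $20$. This projection is a contraction, and it moves $g$ by at most $\|g\|^2/20$. Hence, for large $C_1$,
\[
\big(\E\|Y-g\|^2\big)^{1/2}\le\tfrac3{100}+40\sqrt{4k^3/m}+\tfrac1{20}\le\tfrac14.
\]
It follows that $\E\ip Yg\ge1/6$. Applying Lemma~\ref{lem:parts} to each entry of $q$, we obtain
\begin{equation}\label{eq:corr}
\sum_{i=1}^N\E\big[(b_i-q)(u^1,\dots,u^k,Y)\big]=2\sqrt m\,\E\ip Yg\ge\frac{\sqrt m}3.
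\end{equation}

\emph{Passing from the mean address to the colluders' addresses.} Fix a record $i$ at site $s$. For each site $s'$ and block $l$, define $\xi^l_{s'}\in\R^m$ by
\[
(\xi^l_{s'})_j=\frac{\lambda(\theta_j^l)}{\alpha\sqrt{m/3}}\sum_{i'\text{ at }s'}\big(z^l_{i'j}-\theta^l_j\big).
\]
Given $\theta$, all these coordinates are independent and centered, with variance at most $n\alpha^2/m$. Each monomial in \eqref{eq:corr} contains exactly one coordinate of each $u^l$, and $Y$ depends on $\theta$ only through $z$. By Lemma~\ref{lem:parts}, applied one block at a time, we may replace $u^l$ by $\sum_{s'}\xi^l_{s'}$.

Now let $T_1,\dots,T_k$ be independent uniformly random $t'$-subsets of $[S]\setminus\{s\}$, and put
\[
\kappa^l=\xi_s^l+\frac{S-1}{t'}\sum_{s'\in T_l}\xi^l_{s'}.
\]
The average of $\kappa^l$ over $T_l$ is $\sum_{s'}\xi^l_{s'}$. So the $i$th term of \eqref{eq:corr} equals $\E[(b_i-q)(\kappa^1,\dots,\kappa^k,Y)]$.

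\emph{Replay.} The coalition $T=\bigcup_lT_l$ has at most $t$ sites and does not contain $s$. Condition on $\theta$, on the sets $T_l$, and on all address entries other than block $l$ at the sites of $T_l$, for each $l$. Let $\E'$ denote the average over those remaining entries, and set
\[
V=\E'\big[\kappa^1\otimes\dots\otimes\kappa^k\otimes Y(z)\big].
\]
This is a function of the family in Lemma~\ref{lem:replay}. Under $\E'$, the vectors $\kappa^l$ are independent, and
\[
\E'[\kappa^l(\kappa^l)^\top]\preceq\nu_lI,\qquad\nu_l=\|\xi_s^l\|^2+\frac{S^2n\alpha^2}{t'm}.
\]
For every tensor $X$, the Cauchy--Schwarz inequality gives
\[
\ip VX\le20\big(\E'\|X(\kappa^1,\dots,\kappa^k,\cdot)\|^2\big)^{1/2}\le20\|X\|_F\prod_l\sqrt{\nu_l}.
\]
Thus $\|V\|_F\le20\prod_l\sqrt{\nu_l}$. The $\nu_l$ are independent, with $\E\nu_l\le n\alpha^2(1+S^2/(t'm))\le1/4$. Also $\delta\sqrt K\le1$ by hypothesis. Lemma~\ref{lem:replay} therefore bounds each term of \eqref{eq:corr} by $120\cdot2^{-k}\le120/N$. This gives $\sqrt m\le360$, which is false for large $C_1$.
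\end{proof}

\section{Conclusions}
Correlated noise removes the excess variance of distributed privacy, but in one round an additional error remains for risk minimization. We determined the resulting minimax rate, up to logarithmic factors, in the three regimes of Corollary~\ref{cor:tight}. These include the collusion model of~\cite{cape} in every dimension. In that model, for $D\ge\log N$, no correlated randomness improves on bias-corrected $\cape$ by more than logarithmic factors.

Some questions remain open. When $t$ and $D$ are both large and $t+\sqrt{tD}\ll S$, our bounds can differ by a factor of up to $\min\{t,D\}^{p/2}$, even where all parts of Theorem~\ref{thm:main} apply. Part (d) needs $D\lesssim\epsilon^2n$, and part (b) does not cover a single colluder or polynomially small $\delta$. Unanimous descent uses tables of at least exponential size, so it establishes the minimax rate but is not a practical protocol. Finally, the lower bounds concern worst-case smooth losses, and particular models such as least squares can be easier.

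\section*{Appendix}
\appendix
\section{Proof of Lemma~\ref{lem:bias}}\label{app:bias}
\begin{proof}
Let $F_m$ be the empirical loss, and let $\nu$ be the empirical distribution minus $P$. By strong convexity, $\|w_m-w\|\le\|\nabla F_m(w)\|$ for every $w$. Taking $w=w^*$ proves the second claim, and also the first when $p=1$. Assume now that $p\ge2$.

A \emph{term of order} $j\ge1$ is an expression $\int K\,d\nu^{\otimes j}$, where the scalar or vector kernel $K$ does not depend on $m$ and has norm at most $C$. It equals
\[
m^{-j}\sum_{i_1,\dots,i_j}K^\circ(x_{i_1},\dots,x_{i_j}),
\]
where $K^\circ$ is $K$ centered in each argument. In its first and second moments, any tuple in which some index occurs exactly once contributes zero. Hence its $L^2$ norm is at most $Cm^{-j/2}$. Grouping the tuples by their pattern of equalities shows that its mean is a polynomial in $1/m$, of degree at most $j$ and with no constant term.

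Let $A_l(x)=\nabla^{l+1}f(x;w^*)/l!$, viewed as an $l$-linear map into $\R^D$, and put
\[
Q(u)=\sum_{l=0}^{p-1}\int A_l(x)[u,\dots,u]\,d(P+\nu)(x).
\]
Taylor's theorem gives $\|\nabla F_m(w^*+u)-Q(u)\|\le L\|u\|^p$. Moreover, $\int A_0\,dP=0$ and $H=\int A_1\,dP\succeq I$.

Let $u=u_1+\dots+u_{p-1}$, where $u_j$ is a term of order $j$. Then $Q(u)$ is a sum of at most $C$ terms. For $j<p$, its part of order $j$ is $Hu_j$ plus a term that involves only $u_1,\dots,u_{j-1}$. Since $\|H^{-1}\|\le1$, we can choose the $u_j$ recursively so that these parts vanish. Only orders at least $p$ remain, so $\E\|Q(u)\|\le Cm^{-p/2}$.

Similarly, $\|u\|^{2p}=\ip uu^p$ is a sum of terms of order at least $2p$, so $\E\|u\|^p\le Cm^{-p/2}$. Therefore
\[
\E\|w_m-w^*-u\|\le\E\|\nabla F_m(w^*+u)\|\le Cm^{-p/2},
\]
and $\E u$ is the required polynomial in $1/m$.
\end{proof}

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
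\begin{proof}
Take a unit-rate Poisson process of triples (location, height, time) in $\R^D\times\R_+\times\R_+$. Let $\rnd(y)$ be the location of the earliest point that lies under the graph of the density of $\mathcal N(y,\sigma^2I)$. This has the stated law.

Let $\varphi_A$ be the density centered at $\bar y_A$, for $|A|\ge S-t$, and write $\bar y=\bar y_{[S]}$. All the outputs agree if the earliest point under $\max_A\varphi_A$ also lies under $\min_A\varphi_A$. This has probability $\int\min_A\varphi_A\big/\int\max_A\varphi_A$.

Put $\eta=2tr/(S\sigma)$ and $\beta=\sqrt{2\log2S}$. We may assume $r>0$ and $\eta\le\beta$, as the claim is otherwise trivial. We have $\bar y_A-\bar y=-|A|^{-1}\sum_{s\notin A}(y_s-\bar y)$. At the point $\bar y+\sigma g$, it follows that
\[
-\eta W-\eta^2/2\le\log\frac{\varphi_A}{\varphi_{[S]}}\le\eta W,\qquad W=\max_s\frac{|\ip g{y_s-\bar y}|}r.
\]
For standard normal $g$, we have $\E e^{\beta W}\le2Se^{\beta^2/2}=e^{\beta^2}$. Jensen's inequality gives $\E e^{\eta W}\le e^{\eta\beta}$ and $\E e^{-\eta W}\ge e^{-\eta\beta}$. The ratio of the two integrals is thus at least $e^{-2\eta\beta-\eta^2/2}\ge1-3\eta\beta$.
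\end{proof}

\section{Proof of Lemma~\ref{lem:fm}}\label{app:fm}
\begin{proof}
Let $M$ be the largest positive integer with $(3\cdot2^M)^{D/2}\le\epsilon N$, or $M=0$ if there is none. Put $h_l=R2^{-l}$. Then $M\lesssim1$ and $h_M\le6R(\epsilon N)^{-2/D}$. Moreover, $M\ge1$ implies $D\lesssim1$.

Let $\mathcal V_0=\{c\}$. For $1\le l\le M$, let $\mathcal V_l$ be an $h_l$-net of the ball of radius $R$ around $c$, with at most $(3\cdot2^l)^D$ points. We use translates of the same nets for all $c$. Give each $v\in\mathcal V_l$ a parent $v'\in\mathcal V_{l-1}$ at distance at most $h_{l-1}$.

\emph{Features.} Let $\mathcal T_v$ be the Taylor polynomial of degree $p-1$ of $\nabla f(x;\cdot)$ at $v$. Assign $\mathcal T_c$ to the root, and assign $\mathcal T_v-\mathcal T_{v'}$ to each $v\in\mathcal V_l$ with $l\ge1$. Expand the polynomial at $v\in\mathcal V_l$ in the variable $(w-v)/h_l$. Its coefficient of degree $j$ is a tensor whose Frobenius norm is at most $D^{j/2}$ times its operator norm.

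At the root, this Frobenius norm is at most $C(R\sqrt D)^j\lesssim1$. At level $l\ge1$, Taylor's theorem bounds the operator norm by $Ch_l^p$, so the Frobenius norm is $\lesssim h_l^p$. Divide the coefficients at each level $l\ge1$ by $h_l^p\sqrt{|\mathcal V_l|}$, and let $\Phi_c(x)$ list the coefficients of all levels. Then $\|\Phi_c(x)\|\lesssim1$.

\emph{Decoding.} For $w$ in the ball, choose $v_M\in\mathcal V_M$ within distance $h_M$, and let $v_l\in\mathcal V_l$ be its ancestors. Then $\|w-v_l\|\le2h_l$. Let $\hat G(w)$ be the sum along this chain of the noisy averaged polynomials, with the scaling undone. Without noise, the sum telescopes to the Taylor polynomial at $v_M$ of the pooled empirical gradient $\nabla F_N$.

By a net argument, a standard Gaussian tensor of order at most $p$ has operator norm $\lesssim\sqrt D$ with high probability. This holds for all $\lesssim N^2$ noise tensors at once with probability at least $1-N^{-3}$. On that event, uniformly in $w$,
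\[
\|\hat G(w)-\nabla F_N(w)\|\lesssim h_M^p+\frac{\sqrt D}{\epsilon N}+\sum_{l=1}^M\frac{h_l^p(3\cdot2^l)^{D/2}}{\epsilon N}\lesssim h_M^p+\frac{\sqrt D}{\epsilon N}.
\]
For the last step, if $D\ge2p$, the summands are nondecreasing in $l$ and the last is at most $h_M^p$. If $D<2p$, each is at most $CR^p/(\epsilon N)$.

Let $\hat w$ minimize $\|\hat G\|$ over the ball, up to an additive $1/N$. The ball contains $w_N$, where $\nabla F_N$ vanishes. Hence $\|\hat w-w_N\|\le\|\nabla F_N(\hat w)\|\lesssim h_M^p+\sqrt D/(\epsilon N)$.
\end{proof}

\end{document}
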